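\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{A}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Games of Market Entry without Weak Interaction\\[2pt]
{\large -- Uniqueness and Convergence Rates under Trading Constraints --}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $N$-player and mean-field liquidation games of Fu, Hager and Horst, in which no player may reverse her trades. Their main theorem restricts the risk aversion, and it gives uniqueness only within a class of monotone equilibria and when one side of the market is small. We remove these restrictions. For bounded deterministic coefficients, instantaneous impact bounded away from zero and integrable initial positions, the mean-field game has exactly one equilibrium, even if the permanent impact depends on time. The same holds for $N$ players under a Riccati condition that is automatic if the permanent impact is non-decreasing (for instance constant) or $N$ is large. If the initial distributions have bounded first moments and Wasserstein distance $W_1$, the aggregate trading rates of the two games differ by $O(W_1+1/N)$ in $L^1$ and by $O(\sqrt{W_1}+1/N)$ uniformly. These exponents are optimal. Existence and uniqueness extend to heterogeneous horizons. For constant permanent impact and square integrable positions, they also extend to bounded random coefficients driven by a common Brownian motion.
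\end{abstract}

\section{Introduction}

We study liquidation games in which a player who starts long may only sell and a player who starts short may only buy. These games were introduced by Fu, Hager and Horst \cite{FHH}, for a constant permanent impact $\kappa$ and a continuously differentiable instantaneous impact $\eta$. Their main theorem constructs an equilibrium when the risk aversion $\lambda$ is small or $\lambda\eta$ is non-decreasing. Uniqueness requires in addition that the non-dominating side of the market is small. It holds among equilibria whose aggregate rate $\mu$ is continuous and of constant sign, with $\eta\mu$ monotone. Under the same conditions, and for an initial distribution with a density, the $N$-player equilibria converge to that of the mean-field game (MFG). No rate is given. The paper leaves open whether there are further, oscillating equilibria, and how to treat random coefficients and heterogeneous horizons.

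We show that all conclusions of that theorem hold without the conditions on $\lambda$, on the size of the non-dominating side and on the density, and without any smoothness of $\eta$. Uniqueness holds among all equilibria, also in a balanced market. We go beyond the theorem in three further respects.
\begin{itemize}
\item The permanent impact may be any bounded non-negative function of time in the MFG. With $N$ players we need a Riccati condition, which holds if $\kappa$ is non-decreasing or $N$ is large.
\item We obtain convergence rates with optimal exponents.
\item We prove existence and uniqueness for heterogeneous horizons and, separately, for bounded random $\eta$ and $\lambda$. In the random case $\kappa$ is constant, the positions are square integrable and the noise is common to all players. There we also determine the sign of $\mu$, and we show that the dominating side never enters late and the other side never exits early.
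\end{itemize}

\subsection{Related liquidation models}

\subsubsection{Games with and without trading constraints}

Games with permanent impact and no sign constraint are treated by Schied and Zhang \cite{SZ} and by Cardaliaguet and Lehalle \cite{CL}. Fu et al.\ \cite{FGHP} allow random coefficients under a weak interaction condition. The closest works to ours are \cite{FHH} and its predecessor \cite{FHH0}, where players drop out when their position vanishes. From these two papers we take the device of treating both games with one parameter $\delta\in\{0,1/N\}$, the associated Riccati equation, and the computation of the derivative of $\eta\mu$. We know of no later improvement of the main theorem of \cite{FHH}.

\subsubsection{Uniqueness by monotonicity}

Bonnans et al.\ \cite{BGP} prove existence for a class of constrained deterministic MFGs of controls, and uniqueness under monotonicity assumptions. Graber and Matter \cite{GM} give another monotonicity criterion. For constant $\kappa$ our game is monotone in the sense of Rosen \cite{Rosen}. This property underlies the uniqueness proof in \cite{SZ} for the unconstrained game. We combine it with Stampacchia's theorem to obtain existence and uniqueness for random coefficients, and that step is standard. For time-dependent $\kappa$ this monotonicity can fail (Example \ref{ex:kappa}), so the deterministic results need a different argument.

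\subsection{Solving the games}

The method of \cite{FHH} reduces each player's problem to the choice of one entry and one exit time. For general $\lambda$ this is impossible, because a buyer may trade, pause and trade again (Example \ref{ex:pause}).

We work instead with the price displacement $P=-\int_0^\cdot\kappa\mu\,dt$. The central result is a comparison principle: when the price path is perturbed, no player lowers her selling rate at a time where the perturbation is largest. This is a form of the gross substitutes property of general equilibrium theory \cite{ABH}. If $F(P)$ denotes the aggregate response to $P$, it implies that $P\mapsto P-\eta F(P)$ preserves order and commutes with the addition of constants. Such maps are non-expansive in the supremum norm, as observed by Crandall and Tartar \cite{CT}. After multiplying by an integrating factor, the equilibrium condition becomes the fixed-point equation of a strict contraction, however large $\kappa$ is. Existence, uniqueness and the error estimates all come from this contraction.

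Section \ref{sec:model} states the results. Section \ref{sec:resp} proves the comparison principle and Section \ref{sec:eq} the main theorem. Section \ref{sec:ext} and the appendix cover the two extensions. Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} lists open questions.

\section{Model and main results}\label{sec:model}

\subsection{The trading game}

Let $\mathcal C_x$ be $[0,\infty)$, $\{0\}$ or $(-\infty,0]$ according as $x>0$, $x=0$ or $x<0$, and let $\Pi_x$ be the projection of $\bR$ onto $\mathcal C_x$. A player with initial position $x$ is a \emph{seller} if $x>0$ and a \emph{buyer} if $x<0$. She chooses a trading rate in
\[
\cA_x:=\Big\{\xi\in L^2([0,T]):\ \xi_t\in\mathcal C_x\text{ a.e.},\ \int_0^T\xi_t\,dt=x\Big\},
\]
and her portfolio is $X_t=\int_t^T\xi_s\,ds$. Note that $\|\xi\|_1=|x|$ and that $X$ stays between $0$ and $x$. If the aggregate trading rate is $\mu$, her cost is
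\[
J(\xi;\mu):=\int_0^T\Big(\frac12\eta_t\xi_t^2+\kappa_t\mu_tX_t+\frac12\lambda_tX_t^2\Big)dt .
\]

In the \emph{$N$-player game} the initial positions are $x_1,\dots,x_N$, with empirical distribution $\nu$. A profile with $\xi^i\in\cA_{x_i}$ has aggregate rate $\mu=\frac1N\sum_i\xi^i$. It is an (open-loop Nash) equilibrium if each $\xi^i$ minimizes $\zeta\mapsto J\big(\zeta;\mu+\frac1N(\zeta-\xi^i)\big)$ over $\cA_{x_i}$.

In the \emph{MFG}, $\nu$ is a probability measure on $\bR$. A jointly measurable family with $\xi^x\in\cA_x$ has aggregate rate $\mu=\int\xi^x\,\nu(dx)$. It is an equilibrium if $\xi^x$ minimizes $J(\cdot\,;\mu)$ over $\cA_x$ for $\nu$-a.e.\ $x$.

We put $\delta=1/N$ in the first game and $\delta=0$ in the second, and we write $\E[\nu]=\int x\,\nu(dx)$. Uniqueness is understood up to null sets. Statements about all $t$ or all $x$ refer to the version constructed in Section \ref{sec:fp}.

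\subsection{Assumptions and main results}

Let $r^\delta$ solve the Riccati equation
\begin{equation}\label{eq:ric}
-\dot r^\delta=\frac{1-\delta\kappa r^\delta}{\eta}-\lambda (r^\delta)^2,\qquad r^\delta_T=0 .
\end{equation}

\begin{ass}\label{ass}
\begin{itemize}
\item[(a)] The functions $\eta,\kappa,\lambda:[0,T]\to[0,\infty)$ are bounded and Borel, $\inf\eta>0$, and $\int|x|\,\nu(dx)<\infty$.
\item[(b)] $\sup_{t\in[0,T]}\delta\kappa_tr^\delta_t<1$.
\end{itemize}
\end{ass}

\begin{remark}\label{rem:b}
Condition (b) is void in the MFG. In the $N$-player game it holds if $\kappa$ is non-decreasing, and also if $N>\|\kappa\|_\infty\int_0^T\eta_t^{-1}dt$ (Lemma \ref{lem:ric}). In particular, it always holds in the model of \cite{FHH}.
\end{remark}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $T$ and the supremum norms of $\eta,1/\eta,\kappa,\lambda$.

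\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] The $N$-player game and the MFG each have exactly one equilibrium.
\item[(ii)] If $\E[\nu]>0$, then $\inf_t\mu_t>0$. Every seller trades at a strictly positive rate until her position is closed, and no buyer closes her position before $T$. In the MFG, and in the $N$-player game with constant $\kappa$, the function $\eta\mu$ is non-increasing. If $\E[\nu]<0$, the same holds for $-\mu$, with buyers and sellers interchanged.
\item[(iii)] Let $\mu^N$ be the equilibrium rate of an $N$-player game with empirical distribution $\nu^N$, and $\mu$ that of the MFG with distribution $\nu$. Let $W_1$ be the $1$-Wasserstein distance between $\nu^N$ and $\nu$, and $m=\int|x|\,(\nu^N+\nu)(dx)$. Then
\[
\|\mu^N-\mu\|_1\le C\Big(W_1+\frac mN\Big),\qquad
\|\mu^N-\mu\|_\infty\le C\Big(\sqrt{mW_1}+\frac mN\Big).
\]
If $x_1,\dots,x_N$ are drawn independently from $\nu$, and $\mathbf E$ is the expectation over the sample, then
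\[
\mathbf E\|\mu^N-\mu\|_\infty^2\le\frac CN\int x^2\,\nu(dx).
\]
\item[(iv)] If $\E[\nu]=0$, then $\mu\equiv0$.
\end{itemize}
\end{theorem}

Example \ref{ex:rates} shows that no exponent of $W_1$ or $N$ in (iii) can be improved, even for constant coefficients. Example \ref{ex:kappa} shows that (ii) can fail without Assumption \ref{ass}(b).

For the first extension, fix $\theta_0\in(0,T]$ and give each player a type $(x,\theta)\in\bR\times[\theta_0,T]$. Her admissible strategies are the elements of $\cA_x$ that vanish after her horizon $\theta$, and $\nu$ is the distribution of types.

\begin{theorem}\label{thm:hor}
Under Assumption \ref{ass}, the $N$-player game and the MFG with heterogeneous horizons each have exactly one equilibrium. If the $N$ types are drawn independently from $\nu$, then $\mathbf E\|\mu^N-\mu\|_2^2\le CN^{-1}\int x^2\,d\nu$, where $C$ also depends on $\theta_0$.
\end{theorem}

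For the second extension, we return to a common horizon and let all players observe the augmented filtration $(\mathcal F_t)$ of a finite-dimensional Brownian motion. Let $\bH$ be the Hilbert space of progressively measurable processes with $\|\xi\|_\bH^2=\E\int_0^T\xi_t^2\,dt<\infty$. Admissible strategies are the elements of $\bH$ with almost all paths in $\cA_x$. Costs are the expectations of $J$, and in the MFG the aggregate rate is a Bochner integral in $\bH$.

\begin{theorem}\label{thm:rand}
Let $\kappa\ge0$ be constant. Let $\eta>0$ and $\lambda\ge0$ be progressively measurable, with $\eta,1/\eta,\lambda$ bounded, and let $\int x^2\,\nu(dx)<\infty$.
\begin{itemize}
\item[(i)] The $N$-player game, for every $N$, and the MFG each have exactly one equilibrium.
\item[(ii)] If $x_1,\dots,x_N$ are drawn independently from $\nu$, then $\mathbf E\|\mu^N-\mu\|_\bH^2\le CN^{-1}\int x^2\,\nu(dx)$.
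\item[(iii)] In both games $\E[\nu]=0$ implies $\mu=0$, and $\E[\nu]>0$ implies $\mu>0$, $\mathbb P\otimes dt$-a.e. In the latter case, up to a $\nu$-null set of players, every seller has $\xi>0$ a.e.\ on $\{X>0\}$, and every buyer has $X<0$ on $[0,T)$ almost surely. For $\E[\nu]<0$ all signs are reversed.
\end{itemize}
\end{theorem}

\subsection{Characterization of equilibria}

Assumption \ref{ass} is in force until the end of Section \ref{sec:hor}. For $x\in\bR$ and a bounded Borel function $P$ on $[0,T]$, we look for absolutely continuous $(X,V)$ with
\begin{equation}\label{eq:sys}
\dot X=-\xi,\quad \dot V=-\lambda X,\quad X_0=x,\quad X_T=0,
\qquad\text{where}\quad \xi:=\frac{\Pi_x(Z)}{\eta},\quad Z:=P+V-\delta\kappa X .
\end{equation}
For $x=0$ we have $X=\xi=0$, and we set $V=0$. When $P=-\int_0^\cdot\kappa\mu\,dt$, this is the forward-backward system of \cite{FHH} with adjoint variable $P+V$. It will be useful to allow other functions $P$ as well.

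\begin{proposition}\label{prop:ver}
Consider an admissible profile with aggregate rate $\mu$, and let $P=-\int_0^\cdot\kappa\mu\,dt$. The profile is an equilibrium if and only if the strategy of each player ($\nu$-a.e.\ player in the MFG) agrees a.e.\ with the function $\xi$ of a solution to \eqref{eq:sys} for her initial position.
\end{proposition}

We prove this in Section \ref{sec:ver}.

\section{Conditional best responses}\label{sec:resp}

\subsection{A family of Riccati equations}

\begin{lemma}\label{lem:ric}
Let $b$ be Borel with $0\le b\le1/\eta$. Under Assumption \ref{ass}(a), the equation
\begin{equation}\label{eq:ricb}
-\dot r=b(1-\delta\kappa r)-\lambda r^2,\qquad r_T=0,
\end{equation}
has a unique solution on $[0,T]$, and $c\int_t^Tb\,ds\le r_t\le\int_t^Tb\,ds$. Assumption \ref{ass}(b) holds in the cases listed in Remark \ref{rem:b}, and it implies $r\le r^\delta$.
\end{lemma}

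\begin{proof}
On the maximal interval of existence,
\[
r_t=\int_t^Tb_s\exp\Big(-\int_t^s(\delta\kappa b+\lambda r)\,du\Big)ds .
\]
Hence $0\le r_t\le\int_t^Tb\,ds$, so the solution is global, and the lower bound follows from the same formula. The upper bound gives (b) when $N>\|\kappa\|_\infty\int_0^T\eta^{-1}dt$. If $\kappa$ is non-decreasing, then
\[
\delta\kappa_tr^\delta_t\le\int_t^T\frac{\delta\kappa_s}{\eta_s}e^{-\int_t^s\delta\kappa/\eta\,du}\,ds\le1-e^{-\int_0^T\delta\kappa/\eta\,du}<1 .
\]
Finally, $d=r^\delta-r$ satisfies $d_T=0$ and
\[
-\dot d=(1/\eta-b)(1-\delta\kappa r^\delta)-\big(\delta\kappa b+\lambda(r^\delta+r)\big)d .
\]
Under (b) the first term on the right is non-negative, so $d\ge0$.
\end{proof}

On $[0,T)$ we define
\[
A:=1/r^\delta,\qquad \hA:=A-\delta\kappa>0,\qquad U_t:=\exp\Big(-\int_0^t\frac{\hA_s}{\eta_s}\,ds\Big).
\]
Then $\dot A=A\hA/\eta-\lambda$ and $A_t\le C/(T-t)$. Differentiation shows that for $P=0$ the system \eqref{eq:sys} is solved by
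\begin{equation}\label{eq:zero}
V_t=\frac{x}{r^\delta_0}e^{-\int_0^t\lambda r^\delta ds},\qquad X=r^\delta V=xU,\qquad \eta\xi=(1-\delta\kappa r^\delta)V=\hA X .
\end{equation}

\subsection{The comparison principle}

\begin{proposition}\label{prop:comp}
For every $x\in\bR$ and every bounded Borel $P$, the system \eqref{eq:sys} has a unique solution. Its trading rate $\xi^{\delta,x}_t[P]$ is jointly Borel in $(t,x)$. If $x\ge x'$, then
\begin{equation}\label{eq:comp}
\eta_t\big(\xi^{\delta,x}_t[P]-\xi^{\delta,x'}_t[P']\big)\ \ge\ (P-P')_t-\sup_{[0,T]}(P-P'),\qquad t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. Existence.} By the symmetry $(x,P)\mapsto(-x,-P)$ we may assume $x>0$. Replace the condition $X_T=0$ by $V_0=v$. The resulting initial value problem is globally Lipschitz, so $X_T$ is a continuous function of $v$. If $v\le-\|P\|_\infty$, then $X\equiv x$. Whenever $X_T\ge0$ we have $0\le X\le x$, hence $Z\ge v-\|P\|_\infty-Cx$ and
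\[
x\ge\int_0^T\xi\,dt\ge(v-\|P\|_\infty-Cx)\int_0^T\eta^{-1}dt .
\]
So $X_T<0$ for large $v$, and some $v$ gives $X_T=0$.

\textbf{Step 2. Comparison.} Take any solutions for the data $(x,P)$ and $(x',P')$, and denote their differences by $\Delta$. If $x\ge0\ge x'$, then $\Delta\xi\ge0$ and \eqref{eq:comp} is clear. So let $xx'>0$, in which case $\Pi_x=\Pi_{x'}$. Subtracting a constant from $P$ and adding it to $V$, we may assume $\sup\Delta P=0$.

Set $b=\Delta\xi/\Delta Z$ where $\Delta Z\ne0$, and $b=1/\eta$ elsewhere. Since $\Pi_x$ is non-decreasing and $1$-Lipschitz, $0\le b\le1/\eta$, and
\[
\Delta\dot X=-b\,(\Delta P+\Delta V-\delta\kappa\Delta X),\qquad \Delta\dot V=-\lambda\Delta X .
\]
Moreover $b>0$ wherever $\xi\neq0$, which is a set of positive measure. By Lemma \ref{lem:ric}, the solution $r$ of \eqref{eq:ricb} satisfies $r_0>0$ and $\delta\kappa r\le1$. The function $\alpha:=r\Delta V-\Delta X$ solves
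\[
\dot\alpha=(\delta\kappa b+\lambda r)\alpha+b\,\Delta P,\qquad\alpha_T=0 .
\]
As $\Delta P\le0$, we get $\alpha\ge0$, that is, $\Delta X\le r\Delta V$. At $t=0$ this gives $\Delta V_0\ge(x-x')/r_0\ge0$. It also gives $\Delta\dot V\ge-\lambda r\Delta V$, so $\Delta V\ge0$ on $[0,T]$. Therefore
\[
\Delta Z\ge\Delta P+(1-\delta\kappa r)\Delta V\ge\Delta P,
\qquad\text{and}\qquad
\eta\Delta\xi=\eta b\,\Delta Z\ge\eta b\,\Delta P\ge\Delta P .
\]

\textbf{Step 3. Uniqueness and measurability.} For $P=P'$, Step 2 shows that $x\ge x'$ and $xx'>0$ imply $V_0\ge V_0'$. Hence $V_0$ is unique, and it is monotone in $x$ on each half-line. Both claims follow, because the initial value problem has a unique solution that is continuous in $(t,x,v)$ for $x\ne0$.
\end{proof}

Write $\osc P=\sup P-\inf P$. Taking $x=x'$ in \eqref{eq:comp} and exchanging $P$ and $P'$ gives, with $\Delta P=P-P'$,
\begin{equation}\label{eq:two}
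\Delta P_t-\sup\Delta P\le\eta_t\big(\xi_t^{\delta,x}[P]-\xi_t^{\delta,x}[P']\big)\le\Delta P_t-\inf\Delta P .
\end{equation}

\begin{lemma}\label{lem:est}
Let $P$ be bounded and Borel, and let $\xi=\xi^{\delta,x}[P]$ have portfolio $X$.
\begin{itemize}
\item[(a)] $\eta|\xi|\le\osc P+C|x|$.
\item[(b)] $\|\xi-\xi^{\delta,x'}[P]\|_1=|x-x'|$ for all $x'\in\bR$.
\item[(c)] $\eta\,|\xi-\xi^{0,x}[P]|\le\delta\|\kappa\|_\infty|x|$.
\item[(d)] Let $P$ be continuous and $t<T$. The restriction of $\xi$ to $[t,T]$ is the trading rate of the system \eqref{eq:sys} posed on $[t,T]$ with initial position $X_t$, and
\[
P_t-\sup_{[t,T]}P\le\eta_t\xi_t-\hA_tX_t\le P_t-\inf_{[t,T]}P .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use \eqref{eq:two} with $P'=0$, together with \eqref{eq:zero}.

(b) By \eqref{eq:comp} the difference has constant sign, and its integral is $x-x'$.

(c) The pair $(X,V)$ also solves \eqref{eq:sys} with parameter $0$ and the function $P-\delta\kappa X$ in place of $P$. Hence $\xi=\xi^{0,x}[P-\delta\kappa X]$. Now apply \eqref{eq:two} with parameter $0$.

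(d) If $X_t\ne0$, then $\Pi_{X_t}=\Pi_x$ and the first claim is clear. If $X_t=0$, then $X=0$ on $[t,T]$. There $\eta\xi=\Pi_x(P+V)$ is continuous and vanishes a.e., hence everywhere. For the bounds, apply \eqref{eq:two} on $[t,T]$ with $P'=0$, and evaluate at time $t$ using \eqref{eq:zero}.
\end{proof}

\subsection{Verification}\label{sec:ver}

\begin{proof}[Proof of Proposition \ref{prop:ver}]
Consider a player with position $x\neq0$, strategy $\xi$ and portfolio $X$. For $\zeta\in\cA_x$ put $h=\zeta-\xi$ and $H_t=\int_t^Th\,ds$, so that $H_0=H_T=0$. Switching to $\zeta$ changes her cost by
\begin{equation}\label{eq:dev}
J(\zeta;\mu+\delta h)-J(\xi;\mu)=L(h)+Q(h),
\end{equation}
where
\[
L(h)=\int_0^T\big[(\eta\xi+\delta\kappa X)h+(\lambda X+\kappa\mu)H\big]dt,\qquad
Q(h)=\frac12\int_0^T\big[\eta h^2+2\delta\kappa hH+\lambda H^2\big]dt .
\]
The equation for $A$ yields
\[
\eta h^2+2\delta\kappa hH+\lambda H^2+\frac{d}{dt}(AH^2)=\frac{(\eta h-\hA H)^2+\delta\kappa\hA H^2}{\eta}\ge0 .
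\]
Since $A_tH_t^2\le C\int_t^Th^2ds\to0$ as $t\to T$, we get $Q\ge0$. As $\cA_x$ is convex, $\xi$ is therefore optimal if and only if $L(\zeta-\xi)\ge0$ for all $\zeta\in\cA_x$. Let $V$ be any primitive of $-\lambda X$, and let $Z=P+V-\delta\kappa X$. After an integration by parts, this condition reads
\begin{equation}\label{eq:foc}
\int_0^T(\eta\xi-Z)(\zeta-\xi)\,dt\ge0\qquad\text{for all }\zeta\in\cA_x .
\end{equation}
If $\eta\xi=\Pi_x(Z)$ for some choice of $V$, the integrand is non-negative and \eqref{eq:foc} holds.

Conversely, assume \eqref{eq:foc}. By the intermediate value theorem we can choose $V_0$ such that $\zeta:=\Pi_x(Z)/\eta$ has integral $x$. Then $\zeta\in\cA_x$, and $(\eta\zeta-Z)(\xi-\zeta)\ge0$ a.e. Adding the integral of this inequality to \eqref{eq:foc} gives $\int_0^T\eta(\zeta-\xi)^2dt\le0$. Thus $\xi=\zeta$ a.e., and $(X,V)$ solves \eqref{eq:sys}.
\end{proof}

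\section{Equilibrium analysis}\label{sec:eq}

\subsection{Fixed-point analysis}\label{sec:fp}

For $P\in C([0,T])$ we define the aggregate response
\[
F(P)=F^{\delta,\nu}(P):=\int\xi^{\delta,x}[P]\,\nu(dx),
\]
which is bounded by Lemma \ref{lem:est}(a). By Propositions \ref{prop:ver} and \ref{prop:comp}, the equilibria are exactly the profiles $\xi^{\delta,x}[P]$ for which
\begin{equation}\label{eq:fp}
P_t=-\int_0^t\kappa_sF(P)_s\,ds,\qquad t\in[0,T].
\end{equation}
The aggregate rate is then $\mu=F(P)$. We put $\pi=\kappa/\eta$ and $K=\int_0^T\pi\,dt$, and we define
\[
\Phi(P)_t:=\int_0^t\pi_s\,e^{-\int_s^t\pi\,du}\,\big(P_s-\eta_sF(P)_s\big)\,ds .
\]

\begin{proposition}\label{prop:contr}
The fixed points of $\Phi:C([0,T])\to C([0,T])$ are the solutions of \eqref{eq:fp}, and
\[
\|\Phi(P)-\Phi(P')\|_\infty\le(1-e^{-K})\,\|P-P'\|_\infty .
\]
\end{proposition}

\begin{proof}
The function $R=\Phi(P)$ is the unique solution of $\dot R=-\pi(R-P)-\kappa F(P)$ with $R_0=0$. This proves the first claim. Integrating \eqref{eq:two} against $\nu$ gives
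\[
\inf\Delta P\le\Delta P_s-\eta_s\big(F(P)_s-F(P')_s\big)\le\sup\Delta P .
\]
It remains to note that $\int_0^t\pi_se^{-\int_s^t\pi\,du}ds\le1-e^{-K}$.
\end{proof}

Banach's fixed-point theorem now proves Theorem \ref{thm:main}(i). It also shows that the iterates of $\Phi$ converge geometrically to the equilibrium price displacement, from any starting point.

\subsection{The sign of the aggregate rate}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iv)]
Let $\xi^x,X^x,Z^x$ denote the equilibrium quantities, and let
\[
M_t:=\int X^x_t\,\nu(dx)=\int_t^T\mu_s\,ds .
\]

\textbf{Step 1. A balanced market stays balanced.} Suppose that $M_t=0$ for some $t<T$. Consider \eqref{eq:fp} on $[t,T]$, with the image of $\nu$ under $x\mapsto X^x_t$ as initial distribution. By Lemma \ref{lem:est}(d), $P-P_t$ is a solution. The zero function is a solution too, because the response \eqref{eq:zero} is linear in the initial position and the positions have mean zero. By Proposition \ref{prop:contr} the two coincide, so $\mu=0$ and $M=0$ on $[t,T]$. This proves (iv).

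By symmetry we may assume from now on that $M_0=\E[\nu]>0$. Since $M$ is continuous and stays at zero once it gets there, $M\ge0$.

\textbf{Step 2. Positivity, entry and exit.} Write $\mu^\pm\ge0$ for the positive and negative parts of $\mu$. For $t<T$, Lemma \ref{lem:est}(d) gives
\[
-\int_t^T\kappa\mu^-ds\le\eta_t\xi^x_t-\hA_tX^x_t\le\int_t^T\kappa\mu^+ds .
\]
We integrate the left inequality against $\nu$ and use $\hA M\ge0$ to get $\mu^-_t\le C\int_t^T\mu^-ds$. By Gr\"onwall's inequality $\mu\ge0$ on $[0,T)$. On that interval we thus have
\begin{equation}\label{eq:sand}
\hA X^x\le\eta\xi^x\le\hA X^x+\|\kappa\|_\infty M,\qquad
\hA M\le\eta\mu\le(\hA+\|\kappa\|_\infty)M .
\end{equation}
A seller therefore has $\xi^x_t>0$ whenever $X^x_t>0$. A buyer has $|\xi^x|\le\hA|X^x|/\eta$, so $|X^x_t|\ge|x|U_t>0$ for $t<T$. Since $\dot M=-\mu$, we also obtain
\begin{equation}\label{eq:low}
\eta_t\mu_t\ge\hA_tM_t\ge M_0\,e^{-\|\kappa\|_\infty\int_0^T\eta^{-1}ds}\,\hA_tU_t,\qquad t<T .
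\end{equation}
By \eqref{eq:zero} and Assumption \ref{ass}(b), $\hA U$ is bounded away from zero. Each $Z^x$ is continuous at $T$, because $X^x_T=0$. By dominated convergence $\eta\mu$ is continuous at $T$ as well. Hence $\inf_{[0,T]}\mu>0$.

\textbf{Step 3. Monotonicity.} Here we follow the computation in \cite{FHH}. In the cases considered $\delta\kappa$ is constant. So $Z^x$ is Lipschitz, with a constant of linear growth in $x$, and
\[
\frac{d}{dt}\Pi_x(Z^x)=-\mathbf 1_{\{\xi^x\ne0\}}\,(\kappa\mu+\lambda X^x-\delta\kappa\xi^x)\qquad\text{a.e.}
\]
Let $I_t=\{x:\xi^x_t\ne0\}$. By Fubini's theorem $\eta\mu$ is absolutely continuous, with
\[
-\frac{d}{dt}(\eta_t\mu_t)=\kappa_t\big(\nu(I_t)-\delta\big)\mu_t+\lambda_t\int_{I_t}X^x_t\,\nu(dx).
\]
Since $\mu_t>0$, somebody is trading, and so $\nu(I_t)\ge\delta$. By Step 2 we have $X^x_t\le0$ for $x\notin I_t$, so the last integral is at least $M_t\ge0$. The right-hand side is therefore non-negative.
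\end{proof}

\subsection{Convergence of equilibria}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $\delta=1/N$. Let $P^N$ and $P$ solve \eqref{eq:fp} for the two games, and let $\Phi^N$ and $\Phi$ be the corresponding maps. We introduce the errors
\[
e:=F^{\delta,\nu^N}(P)-F^{0,\nu^N}(P),\qquad f:=F^{0,\nu^N}(P)-F^{0,\nu}(P).
\]

\textbf{Step 1. Stability.} Lemma \ref{lem:est}(c) gives $\|e\|_\infty\le Cm/N$. From the definition of the two maps, $\|\Phi^N(P)-\Phi(P)\|_\infty\le\|\kappa(e+f)\|_1$. Proposition \ref{prop:contr} then yields $\|P^N-P\|_\infty\le e^K\|\kappa(e+f)\|_1$. Since
\[
\mu^N-\mu-f=F^{\delta,\nu^N}(P^N)-F^{\delta,\nu^N}(P)+e,
\]
it follows from \eqref{eq:two} that
\begin{equation}\label{eq:stab}
\|\mu^N-\mu-f\|_\infty\le C\big(\|f\|_1+m/N\big).
\end{equation}
Integrating Lemma \ref{lem:est}(b) against an optimal coupling of $\nu^N$ and $\nu$ gives $\|f\|_1\le W_1$. This proves the $L^1$ estimate.

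\textbf{Step 2. The uniform estimate.} Put $m_1=\int|x|\,\nu(dx)$. As $\|\mu\|_1\le m_1$, we have $\osc P\le Cm_1$, and then $\|\mu\|_\infty\le Cm_1$ by Lemma \ref{lem:est}(a). The function $g^x:=\eta\,\xi^{0,x}[P]$ is Lipschitz, with $\dot g^x=-\mathbf 1_{\{g^x\ne0\}}(\kappa\mu+\lambda X^x)$ a.e. Therefore
\begin{equation}\label{eq:lip}
\|g^x\|_\infty+\|\dot g^x\|_\infty\le C(|x|+m_1).
\end{equation}
Hence $g:=\eta f=\int g^x\,(\nu^N-\nu)(dx)$ satisfies $\|\dot g\|_\infty\le Cm$. Using $W_1\le m$, we find
\[
\|g\|_\infty^2\le\min_t g_t^2+2\int_0^T|g\dot g|\,dt\le T^{-2}\|g\|_1^2+2\|g\|_1\|\dot g\|_\infty\le CmW_1 .
\]
Together with \eqref{eq:stab} this is the second estimate.

\textbf{Step 3. Random samples.} At each time, $g$ and $\dot g$ are averages of $N$ independent centered random variables. By \eqref{eq:lip},
\[
\mathbf E\|g\|_\infty^2\le C\,\mathbf E\int_0^T(g^2+\dot g^2)\,dt\le\frac CN\int x^2\,\nu(dx).
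\]
Since $\mathbf E[m^2]\le4\int x^2\nu(dx)$, the last estimate follows from \eqref{eq:stab}.
\end{proof}

\section{Heterogeneous horizons and random coefficients}\label{sec:ext}

\subsection{Heterogeneous horizons}\label{sec:hor}

\begin{proof}[Proof of Theorem \ref{thm:hor}]
The Riccati equation \eqref{eq:ric} with horizon $\theta$ is \eqref{eq:ricb} with $b=\mathbf 1_{[0,\theta]}/\eta$. By Lemma \ref{lem:ric}, Assumption \ref{ass}(b) therefore holds for every horizon $\theta\le T$. So Section \ref{sec:resp} applies to a player of type $(x,\theta)$ on $[0,\theta]$, with constants that are uniform in $\theta\ge\theta_0$. We extend her response by zero to $(\theta,T]$.

For $x$ in either open half-line, the graph of $(x,\theta)\mapsto V_0$ is the zero set of the continuous map $(x,\theta,v)\mapsto X_\theta$ given by the initial value problem. The graph is thus closed, $V_0$ is Borel, and the response is jointly Borel in time and type.

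Inequality \eqref{eq:two} holds on all of $[0,T]$, with supremum and infimum over $[0,T]$. Indeed, for $t\le\theta$ enlarging the interval only weakens the bounds, and for $t>\theta$ the middle term is zero. Proposition \ref{prop:contr} and estimate \eqref{eq:stab} use only \eqref{eq:two} and Lemma \ref{lem:est}(a),(c), so they remain valid. This gives existence and uniqueness. For a random sample, $f$ is an average of $N$ independent centered variables in $L^2([0,T])$. Lemma \ref{lem:est}(a) gives $\mathbf E\|f\|_2^2\le CN^{-1}\int x^2d\nu$, and \eqref{eq:stab} completes the proof.
\end{proof}

\subsection{Random coefficients}

In this subsection and in the appendix, $\cA_x$ denotes the set of admissible processes. It is closed and convex in the separable space $\bH$, and $\cA_x=x\cA_1$. We use Stampacchia's theorem \cite[Theorem 5.6]{Brezis}: if $a$ is a continuous coercive bilinear form on a Hilbert space and $\mathcal K$ is non-empty, closed and convex, then exactly one $\xi\in\mathcal K$ satisfies $a(\xi,\zeta-\xi)\ge0$ for all $\zeta\in\mathcal K$.

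\begin{proof}[Proof of Theorem \ref{thm:rand}(i) and (ii)]
Identity \eqref{eq:dev} holds pathwise. We have $Q(h)\ge0$, since $\kappa$ is constant and $\int_0^ThH\,dt=0$. Hence a profile is an equilibrium if and only if, for (almost) every player,
\begin{equation}\label{eq:vi}
\E L(\zeta-\xi)\ge0\qquad\text{for all }\zeta\in\cA_x .
\end{equation}
Put $m_2=\int x^2\nu(dx)$. In an MFG equilibrium, comparing $\xi^x$ with the constant rate $x/T$ gives $\|\xi^x\|_\bH^2\le C(x^2+|x|\,\|\mu\|_\bH)$. As $\|\mu\|_\bH^2\le\int\|\xi^x\|_\bH^2\,\nu(dx)$, it follows that
\begin{equation}\label{eq:m2}
\int\|\xi^x\|_\bH^2\,\nu(dx)\le Cm_2 .
\end{equation}

\textbf{Step 1. Existence and uniqueness.} Let $(I,\gamma)$ be $\{1,\dots,N\}$ with the uniform distribution, or $(\bR,\nu)$ with $x_i=i$ in the MFG. Let $\mathcal K$ be the set of admissible profiles in $L^2(\gamma;\bH)$. It is non-empty, closed and convex, and by \eqref{eq:m2} it contains all equilibria. Writing $X^\xi_t=\int_t^T\xi\,ds$ and $\bar\xi=\int\xi^i\gamma(di)$, we define the continuous bilinear form
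\[
a(\xi,\zeta)=\int_I\E\int_0^T\Big[(\eta\xi^i+\delta\kappa X^{\xi^i})\zeta^i+(\lambda X^{\xi^i}+\kappa\bar\xi)X^{\zeta^i}\Big]dt\,\gamma(di).
\]
We apply the identity $\int_0^T\xi X^\xi dt=\frac12(X^\xi_0)^2$ to each $\xi^i$ and to $\bar\xi$. This gives $a(\xi,\xi)\ge c\|\xi\|^2$, so Stampacchia's theorem applies.

It remains to see that the variational inequality on $\mathcal K$ is equivalent to \eqref{eq:vi} for $\gamma$-a.e.\ player. One direction follows by integration over $I$. For the other, let $(\zeta_n)$ be dense in $\cA_1$. Testing with the profile that equals $x_i\zeta_n$ on an arbitrary measurable set of players, and $\xi^i$ elsewhere, gives \eqref{eq:vi} for all $x_i\zeta_n$ outside one null set. Density gives the rest.

\textbf{Step 2. Convergence.} Fix the sample, and let $a$ and $\xi$ be the form and the equilibrium of the $N$-player game. Let $\zeta^i$ be the MFG equilibrium strategy for the position $x_i$. For almost every sample, each $\zeta^i$ satisfies \eqref{eq:vi} with parameter $0$ and aggregate rate $\mu$. Testing with $\xi^i$ and averaging gives
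\[
a(\zeta,\xi-\zeta)\ge-C\big(\|\bar\zeta-\mu\|_\bH+N^{-1}\|\zeta\|\big)\|\xi-\zeta\| .
\]
Since $a(\xi,\xi-\zeta)\le0$, coercivity yields $\|\xi-\zeta\|\le C(\|\bar\zeta-\mu\|_\bH+N^{-1}\|\zeta\|)$. The same bound follows for $\|\mu^N-\mu\|_\bH$. By independence and \eqref{eq:m2}, $\mathbf E\|\bar\zeta-\mu\|_\bH^2\le Cm_2/N$ and $\mathbf E\|\zeta\|^2\le Cm_2$.
\end{proof}

Part (iii) requires a stochastic version of \eqref{eq:sand}, which we prove in Appendix \ref{app}.

\section{Examples}\label{sec:ex}

\begin{example}[The rates are optimal]\label{ex:rates}
Let $T=1$, $\eta=\kappa=1$ and $\lambda=0$.

(a) Suppose that everybody holds one share in both games, so that $W_1=0$. Then $\xi=\mu>0$, and \eqref{eq:sys} gives $\dot\mu=-k\mu$ with $k=1-\delta$. Thus $\mu_t=ke^{-kt}/(1-e^{-k})$. The derivative in $k$ at $k=1$ does not vanish identically, so $\mu^N-\mu$ has exact order $1/N$ in both norms.

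(b) We always have $\int_0^1(\mu^N-\mu)\,dt=\E[\nu^N]-\E[\nu]$. If the $N$ players hold $1+\varepsilon$ shares instead, then $\|\mu^N-\mu\|_1\ge\varepsilon=W_1$ for all $N$. For a random sample from any $\nu$ with finite variance, the same identity gives $\mathbf E\|\mu^N-\mu\|_\infty^2\ge\operatorname{Var}(\nu)/N$.

(c) Let $N$ be even. Let $\nu$ be uniform on $\{0,1\}$ and $\nu^N$ uniform on $\{1/N,1\}$, so that $W_1=1/(2N)$. In \eqref{eq:stab} we have $f=\frac12\xi^{0,1/N}[P]=\frac12(v+P)^+$ for a constant $v>0$. With $\beta=\inf\mu>0$ we have $P_t\le-\beta t$, and hence
\[
\frac1N=\int_0^1(v+P_t)^+dt\le\frac{v^2}{2\beta}.
\]
So $f_0=v/2\ge\sqrt{\beta W_1}$, and \eqref{eq:stab} gives $\mu^N_0-\mu_0\ge\sqrt{\beta W_1}-C/N$. Both rates are continuous in time. The square root in the uniform estimate therefore cannot be replaced by a higher power.
\end{example}

\begin{example}[Buyers who pause]\label{ex:pause}
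Consider the MFG with $T=1$, $\eta=\kappa=1$, $\E[\nu]=1$ and $\lambda=\varepsilon^{-2}\mathbf 1_{[0,\varepsilon]}$, where $\varepsilon=1/100$. Then $A_t=1/(1-t)$ on $[\varepsilon,1)$, and $\dot A=A^2-\varepsilon^{-2}$ on $[0,\varepsilon]$. Comparison with explicit solutions of the latter equation gives
\[
\varepsilon^{-1}\tanh(1-t/\varepsilon)\le A_t\le\varepsilon^{-1},\qquad t\in[0,\varepsilon].
\]
Hence $U_t\ge e^{-1}(1-t)$ on $[\varepsilon,1)$, and \eqref{eq:low} gives $\mu\ge e^{-2}$ there.

Take a buyer whose $|x|$ lies in the non-empty interval $(\varepsilon\coth1,\,e^{-2}/8)$. By \eqref{eq:sand}, $\xi_0\le1-A_0|x|<0$, so she trades near time $0$. On $[\varepsilon,1]$ we have $\dot Z=-\mu\le-e^{-2}$. If $Z_\varepsilon\le0$, she would buy at least $e^{-2}(1-\varepsilon)^2/2>|x|$ shares after time $\varepsilon$. Hence $Z_\varepsilon>0$, and she is idle near time $\varepsilon$. By Theorem \ref{thm:main}(ii) her position is still open, so she resumes trading later. The reduction to one entry and one exit time thus fails for general $\lambda$.
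\end{example}

\begin{example}[Decreasing permanent impact]\label{ex:kappa}
Let $T=2$, $\eta=1$, $\lambda=0$ and $\kappa=k\mathbf 1_{[0,1)}$.

(a) In the MFG, shift all strategies by $h=\mathbf 1_{[1,2]}-\mathbf 1_{[0,1)}$. The form $a$ of Section \ref{sec:ext}, taken with this $\kappa$, has $a(h,h)=\int_0^2(h^2+\kappa hH)\,dt=2-k/2$. So it is not monotone for $k>4$, whereas Theorem \ref{thm:main} applies for every $k$.

(b) In the $N$-player game, $r^\delta_1=1$ and $1-\delta kr^\delta_t=(1-\delta k)e^{-\delta k(1-t)}$ on $[0,1)$. Assumption \ref{ass}(b) therefore holds exactly when $k<N$. Now let $k\ge N$, and let every player hold one share and use $\xi=\mathbf 1_{[1,2]}$, at cost $\frac12$. A deviation that sells $y\in[0,1]$ shares before time $1$ costs at least
\[
\frac kN\Big(y-\frac{y^2}2\Big)+\frac12(1-y)^2=\frac12+\Big(\frac kN-1\Big)\Big(y-\frac{y^2}2\Big)\ge\frac12 .
\]
So this is an equilibrium in which all sellers enter late. In this family, Assumption \ref{ass}(b) is the exact threshold for Theorem \ref{thm:main}(ii).
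\end{example}

\section{Conclusion}\label{sec:concl}

A comparison principle for the response to prices shows that the games of \cite{FHH} have a unique equilibrium for all parameters of that model, and it yields optimal convergence rates. Two questions remain. We do not know whether the $N$-player game always has a unique equilibrium when Assumption \ref{ass}(b) fails, which can happen only for small $N$ and a permanent impact that is not non-decreasing. For random coefficients, we have not treated non-constant $\kappa$, and we have not proved an analogue of the monotonicity of $\eta\mu$.

\appendix

\section{Proof of Theorem \ref{thm:rand}(iii)}\label{app}

We use the following consequence of \cite[Proposition 2.1 and Theorem 2.2]{AJK}. Let $\tilde\eta>0$ and $\tilde\lambda\ge0$ be progressively measurable, with $\tilde\eta,1/\tilde\eta,\tilde\lambda$ bounded. Then there is a continuous semimartingale $\tilde A$ on $[0,T)$ with drift $\tilde A^2/\tilde\eta-\tilde\lambda$ such that $(T-t)\tilde A_t$ is bounded above and below by positive constants.

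We apply this to $(\tilde\eta,\tilde\lambda)=(\mathcal E\eta,\mathcal E\lambda)$, where $\mathcal E_t=\exp(-\int_0^t\delta\kappa/\eta\,ds)$. The same substitution appears in the appendix of \cite{FHH}. Put $\hA=\tilde A/\mathcal E$ and $A=\hA+\delta\kappa$. Then $A$ has drift $A\hA/\eta-\lambda$, and
\[
\frac{c}{T-t}\le\hA_t\le A_t\le\frac{C}{T-t}.
\]
By Hardy's inequality, $A\int_\cdot^Th\,ds\in\bH$ for every $h\in\bH$. Fix a player who satisfies \eqref{eq:vi}, with strategy $\xi$ and portfolio $X$, and set
\[
w:=\eta\xi-\hA X\in\bH,\qquad M_t:=\int_t^T\mu\,ds=\E[\nu]-\int_0^t\mu\,ds .
\]

\textbf{Step 1. Variations.} Call an absolutely continuous process $D$ a \emph{variation} if $\dot D\in\bH$ and $D_0=D_T=0$. Call it \emph{feasible} if, in addition, $\xi+\dot D$ takes values in $\mathcal C_x$.

For a variation $D$, the process $AXD$ has the integrable drift $AX\dot D-\lambda XD-AwD/\eta$. It vanishes at $0$ and is bounded in absolute value by $C(\int_t^T\xi^2ds)^{1/2}(\int_t^T\dot D^2ds)^{1/2}$. By localization and dominated convergence, the integral of the drift over $[0,T]$ has mean zero. Since $\eta\xi+\delta\kappa X=w+AX$, inequality \eqref{eq:vi} with $h=\dot D$ and $H=-D$ becomes
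\begin{equation}\label{eq:V}
\E\int_0^T\Big[\frac w\eta\,(\eta\dot D+AD)-\kappa\mu D\Big]dt\ge0\qquad\text{for every feasible }D .
\end{equation}

Next let $g\in\bH$ and $\Gamma\in\{A,\hA\}$. We claim that the solution of
\begin{equation}\label{eq:D}
\eta\dot D+\Gamma D=g,\qquad D_0=0,
\end{equation}
is a variation. The non-negative process $AD^2$ has drift at most $(-A\hA D^2+2ADg)/\eta\le-cA^2D^2+Cg^2$. Localization gives $AD\in\bH$, and hence $\dot D\in\bH$. Since $A_t\ge c/(T-t)$, it also follows that $D_T=0$.

\textbf{Step 2. A balanced market stays balanced.} Let $\tau\le T$ be the first zero of $M$. Solve \eqref{eq:D} with $\Gamma=\hA$ and $g=-w\mathbf 1_{(\tau,T]}$. Then $D=0$ up to $\tau$. After $\tau$ we have $\eta(\xi+\dot D)=\hA(X-D)$, and therefore
\begin{equation}\label{eq:after}
X_t-D_t=X_\tau\exp\Big(-\int_\tau^t\hA/\eta\,ds\Big).
\end{equation}
So $D$ is feasible. After $\tau$ we also have $\eta\dot D+AD=-w+\delta\kappa D$, and
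\[
\int_\tau^T\frac{wD}{\eta}\,dt=-\int_\tau^T\Big(D\dot D+\frac{\hA D^2}{\eta}\Big)dt\le0 .
\]
Thus \eqref{eq:V} gives $\E\int_\tau^Tw^2/\eta\,dt\le-\kappa\,\E\int_\tau^T\mu D\,dt$. We average this over the players. By \eqref{eq:after} and $M_\tau=0$, the average of $D$ equals $M$ after $\tau$, and $\int_\tau^T\mu M\,dt=\frac12M_\tau^2=0$. Hence $w=0$ after $\tau$ for almost every player. It follows that $D=0$, and so $M=0$ after $\tau$.

This settles the case $\E[\nu]=0$. It also shows that $M\ge0$ when $\E[\nu]>0$.

\textbf{Step 3. A lower bound for $w$.} Let $B_t=\E[\int_t^T\kappa\mu^-ds\mid\mathcal F_t]$, which belongs to $\bH$. We show that $w\ge-B$ a.e., whatever the sign of $\E[\nu]$. Suppose that a non-negative $g\in\bH$ and a feasible $D$ satisfy
\begin{equation}\label{eq:test}
0\le D_t\le\int_0^t\frac g\eta\,ds\qquad\text{and}\qquad w(\eta\dot D+AD)\le wg .
\end{equation}
Then \eqref{eq:V} and Fubini's theorem give
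\begin{equation}\label{eq:wB}
\E\int_0^T\frac{g\,(w+B)}{\eta}\,dt\ge0 .
\end{equation}
There is nothing to prove if $x=0$.

\emph{Buyers.} Take $g=(w+B)^-$ and solve \eqref{eq:D} with $\Gamma=A$. Then \eqref{eq:test} holds. The variation is feasible, because
\[
\eta(\xi+\dot D)\le\eta\xi+g=\max\{\eta\xi,\ \hA X-B\}\le0 .
\]
Now \eqref{eq:wB} forces $g=0$.

\emph{Sellers.} Let $G=\{w<-B\}$. For $\varepsilon>0$ take $g=\varepsilon X\mathbf 1_G$ and $D=\rho X$, where
\[
\eta\dot\rho=\varepsilon\mathbf 1_G-\delta\kappa\mathbf 1_{\{w>0\}}\rho,\qquad\rho_0=0 .
\]
Then $0\le\rho_t\le\varepsilon\int_0^t\mathbf 1_G/\eta\,ds\le C\varepsilon$, and $D$ is a variation. As $X$ is non-negative and non-increasing, the first condition in \eqref{eq:test} holds. The second follows from
\[
\eta\dot D+AD=g-\rho w+\delta\kappa\rho X\mathbf 1_{\{w\le0\}} .
\]
Furthermore,
\[
\eta(\xi+\dot D)=(1-\rho)\eta\xi+g-\delta\kappa\rho X\mathbf 1_{\{w>0\}} .
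\]
On $\{w>0\}$ we have $\eta\xi\ge\hA X\ge cX$, so $D$ is feasible for small $\varepsilon$. Now \eqref{eq:wB} forces $X=0$ a.e.\ on $G$. But $w=0\ge-B$ a.e.\ on $\{X=0\}$, so $G$ is a null set.

\textbf{Step 4. Conclusion.} Let $\E[\nu]>0$. Averaging Step 3 over the players gives $\eta\mu\ge\hA M-B\ge-B$. Thus $\E[\mu_t^-]\le C\int_t^T\E[\mu_s^-]\,ds$ for a.e.\ $t$. By Gr\"onwall's inequality $\mu\ge0$, and so $B=0$ and $w\ge0$.

Reversing the signs of all positions and strategies gives an equilibrium with aggregate rate $-\mu$. Step 3, applied to it, yields $w_t\le\E[\int_t^T\kappa\mu\,ds\mid\mathcal F_t]=\kappa M_t$. Hence, almost everywhere,
\[
\hA X\le\eta\xi\qquad\text{and}\qquad\hA M\le\eta\mu\le(\hA+\kappa)M .
\]
The upper bound on $\mu=-\dot M$ shows that $M>0$ on $[0,T)$, and the lower bound then gives $\mu>0$ a.e. A seller has $\xi>0$ a.e.\ on $\{X>0\}$. A buyer has $|X_t|\ge|x|\exp(-\int_0^t\hA/\eta\,ds)>0$ for all $t<T$. Reversing all signs gives the case $\E[\nu]<0$. \qed

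\end{document}
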